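# Undecidability of Fixed-Order Output Feedback Stabilization for Coupled Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of one-dimensional heat equations with rational data, coupled at one end of the domain, with a scalar boundary input and boundary measurements. We prove that, for each fixed $r\ge 0$, no algorithm decides whether such a system can be exponentially stabilized by a linear time-invariant controller of order at most $r$. This holds for a fixed system and actuator, whose size depends on $r$, when only the sensors vary. It also holds under the promise that either a static gain is stabilizing or no controller of order at most $r$ is. Consequently, the least order of a stabilizing controller cannot be approximated algorithmically, and no computable Sum-of-Squares hierarchy for fixed-order synthesis is exact at a computable degree. The proof is a reduction from Hilbert's tenth problem.

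## I. Introduction

Feedback control of a diffusion process must contend with a state which is infinite-dimensional, while the sensors, the actuators and the memory of the controller are finite. For linear Ordinary Differential Equations (ODEs), the existence of a stabilizing controller with a prescribed number of states can always be settled by a finite computation [1]. In this paper we ask whether the same is true for linear parabolic Partial Differential Equations (PDEs).

The question is prompted by the work of Gahlawat and Peet [2], [3]. Their ideal is a numerical method which finds a controller efficiently whenever there is one. For a scalar PDE, they use Sum-of-Squares (SOS) to design an observer-based controller, and they weigh it against static feedback, which needs no observer. Coupled PDEs are left open in [2]. The approach has since been extended to large classes of coupled systems [4], [5]. Other designs include backstepping [6] and finite-dimensional compensators of sufficiently high order [7], [8]. When the order is prescribed, one may use local optimization [9]. None of these methods determines whether a controller of a given order exists.

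For ODEs, a good deal is known about the difficulty of such problems [10]. In particular, static output feedback stabilization with unrestricted gains has recently been shown to be NP-hard [11]–[13]; see also [14]. It nevertheless remains decidable. Undecidability is known for boundedness of switched systems [15] and for stability of saturated systems [16]. A linear time-invariant parabolic PDE has neither switching nor nonlinearity, and it has only finitely many unstable modes. One might therefore expect the ODE situation to persist.

We show that it does not. For heat equations coupled through a Robin boundary condition, the existence of a stabilizing controller of order at most $r$ is equivalent to the halting problem, for every $r$. Each plant in the reduction is stabilized by some finite-dimensional controller, so the obstruction lies entirely in the order. It follows that every algorithm which produces finite-dimensional stabilizing controllers for this class must use arbitrarily many states on plants for which a static gain would suffice.

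The proof draws on several known ideas. The use of an oscillating function to detect integers goes back to Richardson [17]. Monotonicity of the phase of a stable function belongs to Hermite–Biehler theory [18]. The replacement of monomials by new variables is familiar from moment relaxations [19], and interpolation is used to shape sets of stabilizing gains in [13]. We add two ingredients. The first obtains integers from the exponentially small high-frequency response of the heat equation. The second is a rigidity theorem, which forces a controller of bounded order to imitate a static gain with as much accuracy as the reduction requires.

The result has limits. The number of coupled equations is large, and we make no claim about the scalar PDE of [2]. In addition, the stabilizing gains we construct have very small stability margins, so the result does not exclude approximation of the best decay rate.

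## II. Notation

We write $\mathbb N=\{0,1,\dots\}$ and denote the closed right half-plane by $\overline{\mathbb C}_+$. An entire function is *stable* if it has no zeros in $\overline{\mathbb C}_+$. The $k$-th unit multi-index is $e_k$.

For a polynomial $f$, $\|f\|$ is the sum of the moduli of its coefficients. For polynomials of bounded degree, compactness of the unit sphere gives
$$\|f\|\|g\|\lesssim\|fg\|\le\|f\|\|g\|. \tag{1}$$
We set $f^*(s)=f(-s)$, so that $f^*(i\omega)=\overline{f(i\omega)}$ when $f$ is real. The real polynomials $\omega\mapsto\operatorname{Re}f(i\omega)$ and $\omega\mapsto\operatorname{Im}f(i\omega)$ are denoted $\Re[f]$ and $\Im[f]$. Each has norm at most $\|f\|$, and $\|f\|\le\|\Re[f]\|+\|\Im[f]\|$.

Constants implied by $\lesssim$ and $O(\cdot)$ depend only on the order $r$ and the polynomial $D$ of Theorem 1. In Section V and Appendix A they depend only on $r$ and the three integers fixed at the start of Section V.

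## III. Background

A *plant* is a system of the form
$$w_t(x,t)=w_{xx}(x,t),\qquad x\in[0,1],\quad w(x,t)\in\mathbb R^n, \tag{2}$$
$$w_x(1,t)=Hw(1,t)+Bu(t),\qquad y(t)=Cw(1,t). \tag{3}$$
Each component of $w$ satisfies a specified homogeneous Dirichlet or Neumann condition at $x=0$. The input $u$ is scalar, $y(t)\in\mathbb R^{n_y}$, and $H,B,C$ are rational matrices.

A *controller* is a system
$$\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy \tag{4}$$
with arbitrary real matrices. Its *order* is the dimension of $x_c$, and order zero is static feedback. We write $K(s)$ for its transfer function. The controller is *stabilizing* if the closed loop is exponentially stable in the norm $\|w\|_{L_2}+|x_c|$.

Let $\Phi(x,s)$ be diagonal, with entry $\sinh(\sqrt s\,x)/\sqrt s$ for each Dirichlet component and $\cosh(\sqrt s\,x)$ for each Neumann component. Below, $\Phi$ and $\Phi_x$ are evaluated at $x=1$.

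**Lemma 1.** *The function*
$$\chi(s)=\det(sI-A_c)\,\det\big(\Phi_x-(H+BK(s)C)\Phi\big) \tag{5}$$
*is entire. The controller is stabilizing if and only if $\chi$ is stable.*

*Proof.* The closed loop is associated with the form $\int_0^1|w_x|^2dx$ plus a quadratic expression in $(w(1),x_c)$. Since $|w(1)|^2\le\|w\|_{L_2}^2+2\|w\|_{L_2}\|w_x\|_{L_2}$, this form is closed and sectorial. Its domain is dense and compactly embedded in the state space. The generator therefore has compact resolvent and generates an analytic semigroup [20]. Hence exponential stability is equivalent to the absence of eigenvalues in $\overline{\mathbb C}_+$.

An eigenfunction has $w(x)=\Phi(x,s)\varphi$ for some $\varphi\in\mathbb C^n$. Thus the eigenvalues are the zeros of
$$\det\begin{bmatrix}\Phi_x-(H+BD_cC)\Phi&-BC_c\\-B_cC\Phi&sI-A_c\end{bmatrix}.$$
A Schur complement shows that this entire function equals $\chi$. ∎

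### A. Diophantine Sets

A set is recursively enumerable if some algorithm lists its elements. The halting set is recursively enumerable, but no algorithm decides membership in it. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [21].

**Theorem 1.** *For every recursively enumerable $\mathcal E\subset\mathbb N$ there is a polynomial $D\in\mathbb Z[\nu,a_1,\dots,a_m]$ such that $\nu\in\mathcal E$ if and only if $D(\nu,a)=0$ has a solution in positive integers.*

We assume $m\ge1$ and let $d_0\ge1$ be an upper bound on the degree of $D$.

## IV. A Framework for the Reduction

Our goal is the following theorem, whose proof is completed in Section IX.

**Theorem 2.** *Let $r\in\mathbb N$ and let $\mathcal E\subset\mathbb N$ be recursively enumerable. There exist $n$, $n_y$, boundary conditions at $x=0$, rational matrices $H,B$, and a computable map $\nu\mapsto C_\nu\in\mathbb Q^{n_y\times n}$ such that the plant with $C=C_\nu$ has the following properties.*

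1. *If $\nu\in\mathcal E$, it is stabilized by a static controller.*
2. *If $\nu\notin\mathcal E$, it is not stabilized by any controller of order at most $r$.*
3. *In either case, it is stabilized by a controller of some finite order.*

Because the input is scalar, $\chi$ is linear in the denominator and numerators of $K$. We will first design a suitable linear family of entire functions, and afterwards realize it by a plant. The family is built from polynomials and the functions
$$S(s)=\frac{\sinh(2\sqrt s)}{2\sqrt s},\qquad \Gamma(s)=\frac1{S(s)}.$$
The function $S$ is entire of order $1/2$, with zeros $-\pi^2k^2/4$, $k\ge1$. Directly from the definition,
$$|\Gamma(s)|\lesssim e^{-\sqrt{|s|}}\qquad(\operatorname{Re}s\ge-1), \tag{6}$$
$$\Gamma(i\xi^2/2)=2\sqrt2\,\xi e^{-\xi}e^{-i(\xi-\pi/4)}\big(1+O(e^{-2\xi})\big)\qquad(\xi\ge1). \tag{7}$$

Roughly speaking, the construction has two parts. At finitely many low frequencies, stability forces the controller to be almost static and its gains to satisfy prescribed polynomial inequalities. These inequalities make the controller create almost undamped resonances at high frequencies. By (7), stability of those resonances constrains certain numbers $\xi$ modulo $2\pi$, and this produces integers.

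## V. Polynomial Inequalities from Phase Inequalities

Fix integers $n_X$, $n_q$ and $d\ge2r+4$. Let $q_1,\dots,q_{n_q}$ be rational polynomials in $X\in\mathbb R^{n_X}$ with
$$\deg q_l\le d,\qquad \|q_l\|\le1,\qquad q_l(0)=0. \tag{8}$$
Introduce slack variables by setting
$$Y=(X,Z_1,\dots,Z_{n_q},T),\qquad g_l(Y)=q_l(X)-Z_l^2-T^2=\sum_\alpha g_{l,\alpha}Y^\alpha .$$
To each monomial $Y^\alpha$ with $|\alpha|\le d$ we attach a new variable $v_\alpha$. Let $\beta$ be the multi-index with $Y^\beta=T^{2r+4}$. With one further scalar variable $c$, define the real vector space
$$\mathcal V=\Big\{\kappa=(c,Y,v):\ \sum_\alpha g_{l,\alpha}v_\alpha=0\text{ for all }l\Big\}. \tag{9}$$
A *gain* is a polynomial $\kappa(s)$ with coefficients in $\mathcal V$. Its coordinates $c$, $Y_k$, $v_\alpha$ are real polynomials in $s$. Expressions linear in $\kappa$ are extended complex-linearly.

**Definition 1.** Given $\sigma\in(0,1)$, a *test* is one of the following choices of linear forms $(\ell_0,\ell_1)$ in $\kappa$.

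- **(T1)** $(v_0,\ c\pm\zeta)$ or $(v_0,\ c\pm i\zeta)$, where $\zeta$ is any coordinate of $(Y,v)$.
- **(T2)** $(\sigma v_\beta\pm iv_\alpha,\ c)$ or $(\sigma v_\beta\pm iv_\alpha,\ c+Y_k)$, for any $k$ and $|\alpha|\le d$.
- **(T3)** $(\sigma v_\beta\pm(v_{\alpha+e_k}-iv_\alpha),\ c+iY_k)$, for any $k$ and $|\alpha|<d$.

The tests come in pairs which differ in the sign $\pm$. We distribute them over the points $s_j=2ij$, $j=1,\dots,J$. Each pair receives its own $2r+2$ consecutive *blocks*, each consisting of $r+1$ consecutive indices. All indices in a block carry the same test, and the sign alternates from block to block.

**Definition 2.** A gain *passes* if every block contains an index $j$ whose test satisfies
$$\operatorname{Re}\Big(\ell_1(\kappa(s_j))\,\overline{\ell_0(\kappa(s_j))}\Big)>0.$$

The next theorem says that a passing gain of degree at most $r$ nearly agrees, up to the common factor $c(s)$, with a constant solution of the inequalities $q_l>0$. Its proof is in Appendix A.

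**Theorem 3 (Rigidity).** *There are a rational $\sigma\in(0,1)$ and a constant $\Omega\ge1$, depending only on $r,n_X,n_q,d$, with the following property. If a gain of degree at most $r$ passes, then $c\ne0$, every coordinate has norm at most $\Omega\|c\|$, and there is $\bar X\in\mathbb R^{n_X}$ such that*
$$\max_k\|X_k-\bar X_kc\|<\|c\|\,\min_l q_l(\bar X). \tag{10}$$
*In particular, $q_l(\bar X)>0$ for all $l$.*

We fix this $\sigma$. In the converse direction we need only constant gains.

**Lemma 2.** *Suppose $Y$ is real, all $g_l(Y)=0$, all $|Y_k|<1$, and $T\ne0$. Let $\kappa_\tau=(1,Y,(\tau Y^\alpha)_\alpha)$ for $\tau\in\mathbb R$. Then $\kappa_\tau\in\mathcal V$, and every test satisfies*
$$\ell_0(\kappa_\tau)=\tau\ell_0(\kappa_1),\qquad \operatorname{Re}\big(\ell_0(\kappa_1)/\ell_1(\kappa_0)\big)>0.$$

*Proof.* Only the inequality needs checking. For (T1), $\ell_0(\kappa_1)=1$ and $\operatorname{Re}\ell_1(\kappa_0)>0$. For (T2), $\operatorname{Re}\ell_0(\kappa_1)=\sigma T^{2r+4}>0$ and $\ell_1(\kappa_0)>0$. For (T3), the identity $Y_k-i=-i(1+iY_k)$ shows that the quotient is $\sigma T^{2r+4}/(1+iY_k)\mp iY^\alpha$. ∎

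## VI. A Family of Characteristic Functions

We now choose the polynomials $q_l$. Let
$$R=(r+1)(m+1),\qquad N=4(R+1),\qquad N'=4N+4r+2,$$
and take the variables to be
$$X=(h,\rho,\lambda_0,\dots,\lambda_m,p_0,\dots,p_N).$$
For $h>0$, put $\Delta_l=\lambda_l/h$. Define $\xi_0,\dots,\xi_R$ and the associated frequencies by
$$\xi_0=\frac1h,\qquad \xi_{k+1}=\xi_k+\Delta_{k\bmod(m+1)},\qquad \omega_k^\pm=\tfrac12(\xi_k\pm h)^2.$$
Thus each gap $\Delta_l$ occurs $r+1$ times. Define
$$P^0(s)=\prod_{k=0}^R\prod_\pm\Big((h\xi_k\pm h^2)^4+4h^4(s-\rho)^2\Big)=1+\sum_{l=0}^Np_l^0s^l. \tag{11}$$
The zeros of $P^0$ are $\rho+i\omega_k^\pm$ and their conjugates, and $p_N^0=(2h^2)^N$. Since $h\xi_k$ equals $1$ plus a sum of the $\lambda_l$, each $p_l^0$ is an integer polynomial in $(h,\rho,\lambda)$ which vanishes at the origin.

Let $L$ be a large integer, to be fixed in Theorem 4. For $\nu\in\mathbb N$, consider the inequalities
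$$h>0,\quad \lambda_l-6h>0\ \ (0\le l\le m),\quad 7h-\lambda_0>0,\quad \rho>0,\quad h^2-\rho>0, \tag{12}$$
$$h^{d_0}-Lh(\nu h+\lambda_0+\dots+\lambda_m)^{d_0}>0, \tag{13}$$
$$\lambda_0^{d_0}\big(1\pm2D(\nu,\lambda_1/\lambda_0,\dots,\lambda_m/\lambda_0)\big)>0, \tag{14}$$
$$\rho h^{N'}\pm(p_l-p_l^0)>0\qquad(0\le l\le N). \tag{15}$$
Each left side is an integer polynomial in $X$ which vanishes at the origin. Dividing it by the larger of $1$ and its norm gives one of the $q_l$. Then (8) holds with $n_X,n_q,d$ **independent of $\nu$ and $L$**. The tests and the constants $J,\sigma,\Omega$ are therefore also independent of $\nu$ and $L$. We write $\mathcal V_\nu$ for the space (9).

With $A=\nu+\Delta_0+\dots+\Delta_m$, inequalities (12) and (13) give
$$h\le hA\le hA^{d_0}<1/L. \tag{16}$$
For large $L$ it follows that $1/h\le\xi_k\le2/h$. Moreover $\omega_0^-<\omega_0^+<\omega_1^-<\cdots$, and consecutive frequencies differ by at least $2$.

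Next let
$$W(s)=\prod_{j=1}^J(s^2+4j^2)^2,\qquad \mu_j=\tfrac12W''(s_j)S(s_j)\ne0.$$
Choose $\theta_j\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\theta_j/\mu_j)>0$. For real $\kappa=(c,Y,v)$, let $\tilde Q_\kappa$ be the real polynomial of degree less than $4J$ with
$$\tilde Q_\kappa(s_j)=\theta_j\ell_0(\kappa),\qquad \tilde Q_\kappa'(s_j)=\theta_j\big(\ell_1(\kappa)-(r+1)\ell_0(\kappa)\big), \tag{17}$$
where $(\ell_0,\ell_1)$ is the test carried by $j$. It is obtained by Hermite interpolation, with conjugate data at $-s_j$. Its coefficients are rational linear forms in $\kappa$.

**Definition 3.** For $\epsilon\in(0,1)$, let
$$P_\kappa=c+\sum_{l=0}^Np_ls^l,\qquad Q_\kappa=c\,s^{4r}W+\tilde Q_\kappa,\qquad F_\kappa=WP_\kappa S+\epsilon Q_\kappa .$$
The *characteristic function* of a gain $\kappa(s)$ is $F(s)=F_{\kappa(s)}(s)$.

The next two lemmas describe $F$ at low and at high frequencies.

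**Lemma 3.** *A gain of degree at most $r$ whose characteristic function is stable passes.*

*Proof.* Since $F$ has order at most $1/2$, Hadamard's theorem gives $F'/F=\sum_z(s-z)^{-1}$, summed over the zeros of $F$. Hence $\operatorname{Re}(F'/F)\ge0$ on the imaginary axis.

Fix a block, and abbreviate $\ell_0(\kappa(s))$ and $\ell_1(\kappa(s))$ to $\ell_0(s)$ and $\ell_1(s)$. At each point $s_j$ of the block, $W$ has a double zero. Thus (17) gives $F(s_j)=\epsilon\theta_j\ell_0(s_j)$, so that $\ell_0(s_j)\ne0$, and
$$\frac{F'}{F}(s_j)=\frac{\ell_1(s_j)}{\ell_0(s_j)}-(r+1)+\frac{\ell_0'(s_j)}{\ell_0(s_j)}.$$
The polynomial $\ell_0$ has at most $r$ zeros. One of the $r+1$ points of the block is therefore at distance at least $1$ from all of them. There $|\ell_0'/\ell_0|\le r$, and so $\operatorname{Re}(\ell_1/\ell_0)\ge1$. ∎

**Lemma 4.** *Let $L$ be sufficiently large, in terms of $r$ and $D$ only, and let the real numbers $(h,\rho,\lambda)$ satisfy (12) and (13). Consider a gain of degree at most $r$ with $\|c\|=1$, all coordinates of norm at most $\Omega$, and*
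$$\|p_l-p_l^0c\|\le2\rho h^{N'}\qquad(0\le l\le N). \tag{18}$$
*Let $\hat s=\rho+i\omega_k^\pm$, and suppose $c$ has no zero in $|s-\hat s|<1$. Then $F$ has exactly one zero $s_*$ in $|s-\hat s|\le1/2$. With $\psi_k=\xi_k-\pi/4$,*
$$\operatorname{Re}s_*=\rho\big(1+O(h^2)\big)-\gamma\big(\sin(h\pm\psi_k)+O(h^2)\big), \tag{19}$$
*where $\gamma>0$ depends neither on $\rho$ nor on the gain.*

The proof is in Appendix B.

## VII. Stability Analysis

In this section we extract an integer solution from a stable characteristic function.

**Theorem 4.** *There is a choice of $L$, depending only on $r$ and $D$, such that the following holds for all $\nu\in\mathbb N$ and $\epsilon\in(0,1)$. If a gain of degree at most $r$ with coefficients in $\mathcal V_\nu$ has a stable characteristic function, then $D(\nu,a)=0$ for some positive integers $a_1,\dots,a_m$. If the gain is constant and $p_N=1$, these integers may be taken to be at most $|c|$.*

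*Proof.* By Lemma 3 the gain passes, so Theorem 3 applies. Scale the gain so that $\|c\|=1$. The point $\bar X$ satisfies (12)–(15). From now on, $h,\rho,\lambda$ denote its coordinates. One of the two left sides in (15) is at most $\rho h^{N'}$, so $\min_lq_l(\bar X)\le\rho h^{N'}$. Thus (10) and (15) imply (18).

Call an index $k$ *good* if $c$ has no zero in either of the open unit discs centered at $\rho+i\omega_k^\pm$. These discs are pairwise disjoint, so all but at most $r$ indices are good.

Let $k$ be good. The first term of (19) is positive for large $L$, whereas $\operatorname{Re}s_*<0$. Hence $\sin(h\pm\psi_k)\ge-O(h^2)$ for both signs, that is,
$$\cos h\,|\sin\psi_k|\le\sin h\cos\psi_k+O(h^2).$$
For large $L$ this gives $|\sin\psi_k|\le2h$ and $\cos\psi_k\ge-1/2$. Therefore $\psi_k$ is within $3h$ of $2\pi\mathbb Z$.

Fix $l\in\{0,\dots,m\}$. The $r+1$ pairs $\{k,k+1\}$ with $0\le k<R$ and $k\equiv l\pmod{m+1}$ are disjoint. One of them consists of two good indices, and so
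$$|\Delta_l-2\pi a_l|\le6h$$
for an integer $a_l$. By (12), $a_0=1$ and $1\le a_l\le A$. Consequently,
$$|\Delta_l/\Delta_0-a_l|\le h(1+a_l)\le2hA.$$
The mean value theorem and (16) now yield
$$\big|D(\nu,a)-D(\nu,\Delta_1/\Delta_0,\dots,\Delta_m/\Delta_0)\big|\lesssim hA^{d_0}<1/L.$$
Choose $L$ so large that the left side is less than $1/2$. Then (14) gives $|D(\nu,a)|<1$, and hence $D(\nu,a)=0$.

Finally, suppose that before scaling the gain was constant with $p_N=1$. For that gain, (18) gives $1/|c|\le(2h^2)^N+2h^{N'}\le h$. Thus $a_l\le A<1/h\le|c|$. ∎

We fix this $L$, taken large enough for Lemma 4.

## VIII. Static Controller Synthesis

We now prove the converse. Let $\kappa^\circ=(1,0,0)$, which lies in every $\mathcal V_\nu$.

**Theorem 5.** *There is a rational $\epsilon\in(0,1)$, independent of $\nu$, such that:*

1. *the only zeros of $F_{\kappa^\circ}$ in $\overline{\mathbb C}_+$ are the points $\pm s_j$;*
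2. *for each $\nu\in\mathcal E$ there is a constant $\kappa\in\mathcal V_\nu$ with $p_N=1$ for which $F_\kappa$ is stable.*

*Proof.* We first choose $\epsilon$. Let $\mathcal G$ be $\overline{\mathbb C}_+$ with the open discs of radius $1/2$ about the points $\pm s_j$ removed. If all coordinates of a constant $\kappa$ have modulus at most $1$, then $|Q_\kappa/W|\lesssim(1+|s|)^{4r}$ on $\mathcal G$. By (6), for small $\epsilon$ and all such $\kappa$,
$$\epsilon\,|Q_\kappa\Gamma/W|<\tfrac12(1+2|s|)^{-N}\qquad\text{on }\mathcal G. \tag{20}$$

For small $\epsilon$, Rouché's theorem shows that $F_{\kappa^\circ}=WS+\epsilon Q_{\kappa^\circ}$ has exactly two zeros in $|s-s_j|\le1/2$, both interior. By (17), $Q_{\kappa^\circ}(s_j)=0$ and $Q'_{\kappa^\circ}(s_j)=\theta_j$. One zero is therefore $s_j$. The implicit function theorem, applied to $F_{\kappa^\circ}/(s-s_j)$, locates the other at
$$s_j-\epsilon\theta_j/\mu_j+O(\epsilon^2).$$
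This point has negative real part for small $\epsilon$. Fix a rational $\epsilon$ with all these properties. Since $P_{\kappa^\circ}=1$, (20) proves the first assertion.

The two zeros in each disc are simple. Hence there is a neighborhood $\mathcal U$ of $\kappa^\circ$ in which $F_\kappa$ still has exactly two zeros in each disc, one of which has negative real part. The other, $z_j(\kappa)$, is simple and depends smoothly on $\kappa$. We take $\mathcal U$ open and so small that the coordinates of $(Y,v)$ have modulus less than $1/2$ in it.

Now suppose $D(\nu,a)=0$. Set $a_0=1$ and
$$1/h=\pi/4+2\pi M,\qquad \lambda_l=2\pi a_lh,\qquad 0<\rho<h^2,\qquad p_l=p_l^0,$$
where $M$ is a large integer. Then (12)–(15) hold, and every $\psi_k$ belongs to $2\pi\mathbb Z$. Choose $T$ with $0<T^2<\min_lq_l(X)$, and put $Z_l=(q_l(X)-T^2)^{1/2}$. As $M\to\infty$, we have $X\to0$ uniformly in $\rho$. Since $q_l(0)=0$, also $Y\to0$.

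Let $\kappa_\tau$ be as in Lemma 2. For large $M$ and small $\tau$ it belongs to $\mathcal U$, and $P_{\kappa_\tau}=P^0$. We fix $M$, $\rho$ and $\tau$ in this order.

*High frequencies.* Fix $M$ so large that $\sin h$ exceeds twice the second $O(h^2)$ term in (19). The numbers $\gamma$ do not depend on $\rho$ or $\tau$. We can therefore fix $\rho$ so small that, whenever $\kappa_\tau\in\mathcal U$, all zeros given by Lemma 4 have negative real part.

*Low frequencies.* Since $F_{\kappa_0}(s_j)=0$, we have $z_j(\kappa_0)=s_j$. By (17),
$$\frac{d}{d\tau}z_j(\kappa_\tau)\Big|_{\tau=0}=-\frac{\ell_0(\kappa_1)}{\ell_1(\kappa_0)}.$$
This has negative real part by Lemma 2. Fix $\tau>0$ so small that $\operatorname{Re}z_j(\kappa_\tau)<0$ for all $j$. The conjugate discs, at both high and low frequencies, are covered by symmetry.

*The remaining region.* Let $s\in\mathcal G$ be at distance at least $1/2$ from every zero $z$ of $P^0$. Then $|z|\le(1+2|s|)|s-z|$, and so
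$$|P^0(s)|=|1+p_0|\prod_z\frac{|s-z|}{|z|}\ge\tfrac12(1+2|s|)^{-N}.$$
By (20), $F_{\kappa_\tau}(s)\ne0$.

Thus $F_{\kappa_\tau}$ is stable. Dividing $\kappa_\tau$ by $p_N=(2h^2)^N$ completes the proof. ∎

## IX. Realization by Heat Equations

It remains to construct the plant. The key observation is that two heat equations in series can form an exact integrator.

*Proof of Theorem 2.* Let $n_0=4J+N$. We use $n=3n_0$ components $w_k^1,w_k^2,w_k^3$, where $1\le k\le n_0$. At $x=0$, the component $w_k^1$ satisfies the Neumann condition and the other two satisfy the Dirichlet condition. At $x=1$ we impose
$$\partial_xw_k^1(1)=\partial_xw_k^2(1)=w_{k-1}^3(1),\qquad \partial_xw_k^3(1)=w_k^1(1),$$
where $w_0^3(1)$ stands for an auxiliary input $\tilde u$. These conditions have the form $w_x(1)=H_0w(1)+B\tilde u$, with $H_0$ strictly lower triangular.

Let $G=\Phi(\Phi_x-H_0\Phi)^{-1}B$ be the transfer function from $\tilde u$ to $w(1)$. For a single component, the transfer function from flux to value at $x=1$ is $\coth(\sqrt s)/\sqrt s$ in the Neumann case and $\tanh(\sqrt s)/\sqrt s$ in the Dirichlet case. Their product is $1/s$ and their difference is $\Gamma/s$. Hence $w_k^3(1)$ has transfer function $s^{-k}$, and $w_k^1(1)-w_k^2(1)$ has transfer function $s^{-k}\Gamma$.

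The polynomial $WP_\kappa$ has degree at most $n_0$, its coefficient of $s^{n_0}$ is $p_N$, and $\deg Q_\kappa<n_0$. There is therefore a row vector $\Lambda_\kappa$, whose entries are rational linear forms in $\kappa$, such that
$$s^{-n_0}\Gamma F_\kappa=p_N-\Lambda_\kappa G. \tag{21}$$

Let $\kappa^{(0)}$ be the unit vector of the coordinate $p_N$. It lies in every $\mathcal V_\nu$. Compute a rational basis $\kappa^{(1)},\dots,\kappa^{(n_y)}$ of $\mathcal V_\nu\cap\{p_N=0\}$. The equations in (9) are independent, since $Z_l^2$ occurs only in $g_l$. Thus $n_y$ does not depend on $\nu$. Define the plant by
$$H=H_0+B\Lambda_{\kappa^{(0)}},\qquad \text{row }k\text{ of }C_\nu=\Lambda_{\kappa^{(k)}}.$$
Only $C_\nu$ depends on $\nu$. It is computable from $\nu$, because $D,\sigma,L,\epsilon$ and the $\theta_j$ form a fixed finite list of data.

For any controller, write $\phi_0=\det(sI-A_c)$ and $K=(\phi_1,\dots,\phi_{n_y})/\phi_0$. Then
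$$\kappa(s)=\sum_{k=0}^{n_y}\phi_k(s)\kappa^{(k)}$$
is a gain whose degree is at most the order of the controller. Let $F$ be its characteristic function. Triangularity gives
$$\det(\Phi_x-H_0\Phi)=\det\Phi_x=(sS\cosh\sqrt s)^{n_0}.$$
By (5), (21) and the determinant formula for a rank-one update,
$$\chi=\det\Phi_x\cdot\big(\phi_0-\Lambda_{\kappa(s)}G\big)=S^{n_0-1}(\cosh\sqrt s)^{n_0}F.$$
The first two factors are stable. By Lemma 1, the controller is stabilizing if and only if $F$ is stable. Static controllers correspond exactly to constant gains with $p_N=1$. Properties 1 and 2 now follow from Theorems 5 and 4, respectively.

For Property 3 we use a standard approximation argument; compare [22]. The functions
$$f_k=(s+1)^{-n_0}\Gamma F_{\kappa^{(k)}},\qquad 0\le k\le n_y,$$
are analytic in the open right half-plane and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. At infinity, $f_0=1$ and the others vanish.

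They have no common zero. Indeed, by Theorem 5 the only candidates are the points $\pm s_j$. The unit vectors of the coordinates $v_0$ and $v_\beta$ lie in $\mathcal V_\nu$, since neither $1$ nor $T^{2r+4}$ occurs in any $g_l$. For each test, $\ell_0$ is nonzero on one of these two vectors, because $0<\sigma<1$. By (17), the corresponding $F_\kappa$ does not vanish at $\pm s_j$.

Finitely many elements of the disc algebra without a common zero in the closed disc generate the whole algebra [23]. After a Cayley transform, this gives $\sum_k b_kf_k=1$, with each $b_k$ analytic in the open right half-plane and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Replace $b_k(s)$ by $\frac12\big(b_k(s)+\overline{b_k(\bar s)}\big)$, and approximate it uniformly by a real polynomial in $(s-1)/(s+1)$. We obtain an integer $r'$ and real polynomials $\phi_k$ of degree at most $r'$ such that
$$\Big|(s+1)^{-r'}\sum_k\phi_kf_k-1\Big|<1\qquad\text{on }\overline{\mathbb C}_+\cup\{\infty\}.$$
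Evaluation at infinity shows that $\deg\phi_0=r'$. Rescale all the $\phi_k$ so that $\phi_0$ is monic, and realize $(\phi_1,\dots,\phi_{n_y})/\phi_0$ in observer canonical form. The resulting $F$ is stable, so this controller is stabilizing. ∎

### A. Consequences for Controller Design

In this subsection, $\mathcal E$ is the halting set.

**Corollary 1.** *For each $r\in\mathbb N$, the set of plants (2)–(3) having a stabilizing controller of order at most $r$ is recursively enumerable, and the halting problem reduces to it. In particular, it is undecidable.*

*Proof.* The reduction is Theorem 2. For enumerability, note that the entries of the diagonal matrix $\Phi\Phi_x^{-1}$ have modulus at most $2|s|^{-1/2}$ when $s\in\overline{\mathbb C}_+$ and $|s|\ge1$. By (5), the zeros of $\chi$ in $\overline{\mathbb C}_+$ lie in a half-disc whose radius is computable from bounds on the matrices. Stability is therefore an open condition on the controller. For a rational controller which is stabilizing, stability can be verified in finite time by bounding $|\chi|$ from below on that half-disc. It suffices to run these verifications in parallel. ∎

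Denote by $r_{\min}$ the least order of a stabilizing controller.

**Corollary 2.** *Let $f:\mathbb N\to\mathbb N$ be any function. No algorithm returns, for every plant with $r_{\min}<\infty$, an integer between $r_{\min}$ and $f(r_{\min})$.*

*Proof.* Apply Theorem 2 with $r=f(0)$. The returned integer would be at most $r$ exactly when $\nu\in\mathcal E$. ∎

**Corollary 3.** *Fix $r$. Suppose an algorithm assigns to each plant and each degree a finite system of rational polynomial equations and inequalities in real unknowns, whose feasibility implies $r_{\min}\le r$. Then no computable function of the plant bounds the first feasible degree for all plants with $r_{\min}=0$.*

*Proof.* Feasibility at each degree is decidable by Tarski's theorem. Testing all degrees up to the bound would decide $\mathcal E$. ∎

Corollary 3 covers SOS programs and linear matrix inequalities. It also covers nonconvex formulations such as bilinear matrix inequalities.

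**Corollary 4.** *There is no computable function of the plant such that every plant with $r_{\min}=0$ has a stabilizing static gain whose norm is bounded by that function.*

*Proof.* For the plants of Theorem 2, such a function would give a computable bound on $|c|$. By Theorem 4, a finite search for solutions of $D(\nu,a)=0$ would then decide $\mathcal E$. ∎

## X. Conclusion

We have shown that stabilization by linear output feedback of prescribed order, which is decidable for ODEs, is undecidable for boundary-coupled heat equations in one space dimension. No algorithm can separate the plants which need no controller states from those which need more than $r$. Thus a general design method for coupled parabolic PDEs cannot both terminate with a controller whenever a finite-dimensional one exists and guarantee an order close to the least possible.

Several questions remain. We have not tried to minimize the number of equations, and we do not know the smallest number for which undecidability occurs. It would also be useful to know whether the best decay rate at a given order can be approximated, and whether the gap in Theorem 2 persists for time-varying controllers.

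## Appendix

### A. Proof of Theorem 3

All implied constants here are independent of $\sigma$ and of the coefficients of the $q_l$.

*Step 1: alternation.* For a pair of tests, the quantity $\operatorname{Re}(\ell_1\overline{\ell_0})$ evaluated at $\kappa(i\omega)$ has the form $E(\omega)\pm U(\omega)$. Here $E$ and $U$ are real polynomials of degree at most $2r$. We claim that
$$E\ne0,\qquad \|U\|\lesssim\|E\|. \tag{22}$$
Since the gain passes, there are $\omega_1<\dots<\omega_{2r+2}$ in $\{2,4,\dots,2J\}$ such that, after replacing $U$ by $-U$ if necessary,
$$(-1)^kU(\omega_k)>-E(\omega_k).$$
The divided difference of $U$ at these points vanishes, so
$$\sum_kt_k(-1)^kU(\omega_k)=0,\qquad t_k=\prod_{l\ne k}|\omega_k-\omega_l|^{-1}>0.$$
This is impossible if $E=0$. In general, each term is bounded below by $-O(\|E\|)$, and therefore also above by $O(\|E\|)$. There are only finitely many possible sets of nodes, so Lagrange interpolation gives (22).

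*Step 2: bounds.* For (T1), $E=\Re[cv_0^*]$, so $c\ne0$ and $v_0\ne0$. The corresponding polynomials $U$ are $\Re[\zeta v_0^*]$ and $-\Im[\zeta v_0^*]$. Hence $\|\zeta v_0^*\|\lesssim\|c\|\|v_0\|$, and (1) gives $\|\zeta\|\lesssim\|c\|$. This defines $\Omega$.

Normalize $\|c\|=1$, and put
$$\hat v_\alpha=v_\alpha^*/\|v_0\|,\qquad \eta=\sigma\|\hat v_\beta\|.$$
For (T2) and (T3), $E=\sigma\Re[\ell_1v_\beta^*]$. Thus $\eta>0$ and $\|E\|\lesssim\eta\|v_0\|$.

*Step 3: approximate multiplication.* For (T2), $U=\Im[\ell_1v_\alpha^*]$. Therefore
$$\|\Im[c\hat v_\alpha]\|+\|\Im[Y_k\hat v_\alpha]\|\lesssim\eta\qquad(|\alpha|\le d).$$
For (T3),
$$U/\|v_0\|=\Re[c\hat v_{\alpha+e_k}-Y_k\hat v_\alpha]-\Im[c\hat v_\alpha+Y_k\hat v_{\alpha+e_k}].$$
Together with (22), these give $\|c\hat v_{\alpha+e_k}-Y_k\hat v_\alpha\|\lesssim\eta$. By induction on $|\alpha|$,
$$\|c^{|\alpha|}\hat v_\alpha-Y^\alpha\hat v_0\|\lesssim\eta\qquad(|\alpha|\le d). \tag{23}$$
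Taking $\alpha=\beta$ and using (1) yields $\eta\lesssim\sigma\|T\|^{2r+4}+\sigma\eta$. For small $\sigma$ the last term can be absorbed. Write $\delta=\eta^{1/(r+1)}$ and $\sigma'=\sigma^{1/(r+1)}$. Since $\|T\|\le\Omega$,
$$\delta\lesssim\sigma'\|T\|^2\lesssim\sigma'. \tag{24}$$
In particular, $\eta\le\delta\le1$ for small $\sigma$.

*Step 4: near-constancy.* Fix $k$. The $r+2$ polynomials $\hat v_{je_k}$, $0\le j\le r+1$, have degree at most $r$. They therefore satisfy a nontrivial relation $\sum_jt_j\hat v_{je_k}=0$. Factor the associated binary form over $\mathbb C$, and scale the $t_j$ so that, identically in $(Y_k,c)$,
$$\sum_{j=0}^{r+1}t_jY_k^jc^{r+1-j}=\prod_{l=0}^r(a_lY_k-b_lc),\qquad |a_l|+|b_l|=1.$$
Then $\sum_j|t_j|\le1$. Multiply the relation by $c^{r+1}$ and apply (23). Since $\|\hat v_0\|=1$, (1) gives
$$\prod_{l=0}^r\|a_lY_k-b_lc\|\lesssim\eta.$$
Some factor thus satisfies $\|aY_k-bc\|\lesssim\delta$. For this factor,
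$$1-|a|=|b|\le\Omega|a|+O(\delta),$$
so $|a|\gtrsim1$ when $\sigma$ is small. Put $\bar Y_k=\operatorname{Re}(b/a)$. Since $Y_k$ and $c$ are real polynomials,
$$\|Y_k-\bar Y_kc\|\lesssim\delta,\qquad |\bar Y_k|\lesssim1. \tag{25}$$

*Step 5: the inequalities.* Write $\bar Y=(\bar X,\bar Z,\bar T)$. By (9), $\sum_\alpha g_{l,\alpha}\hat v_\alpha=0$. Multiplying by $c^d$ and using (23) and (25) gives $\|g_l(\bar Y)c^d\hat v_0\|\lesssim\delta$. Hence $|g_l(\bar Y)|\lesssim\delta$, and
$$q_l(\bar X)\ge\bar T^2-O(\delta).$$
By (24) and (25), $\delta\lesssim\sigma'(\bar T^2+\delta)$. For small $\sigma$ this gives $0<\delta\lesssim\sigma'\bar T^2$. A sufficiently small rational $\sigma$ therefore ensures
$$\max_k\|X_k-\bar X_kc\|<\tfrac12\bar T^2\le\min_lq_l(\bar X),$$
which is (10). ∎

### B. Proof of Lemma 4

Write $\omega=\omega_k^\pm$. We work on the disc $|s-\hat s|\le1/2$, where $|s|$ is comparable to $h^{-2}$. By (16), $h$ is as small as we wish when $L$ is large.

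Every zero $z$ of $c$ satisfies $|s-z|\ge1/2$, and hence $1+|z|\le(3+2|s|)|s-z|$. Factoring $c$ and using $\|c\|=1$ gives $|c(s)|\gtrsim h^{2r}$. Thus
$$|f(s)/c(s)|\lesssim h^{-4r}\|f\|\qquad\text{whenever }\deg f\le r.$$
We apply this to the coordinates of the gain and to the polynomials in (18). Since $\deg\tilde Q_\kappa<\deg W$ for constant $\kappa$, we obtain
$$\frac{F}{cWS}=P^0+O(\rho h^{N'-4r-2N})+\epsilon s^{4r}\Gamma\,\big(1+O(h^2)\big),$$
with error terms which are analytic on the disc.

Write $P^0=(s-\hat s)\Theta$. The other zeros of $P^0$ are at distance at least $1$ from the disc, so $|\Theta|\ge(2h^2)^N$ and $|\Theta'/\Theta|\le N$. By the choice of $N'$,
$$\frac{F}{cWS\Theta}=s-\hat s+O(\rho h^2)+\frac{\epsilon s^{4r}\Gamma}{\Theta}\big(1+O(h^2)\big).$$
By (6), the last term is exponentially small in $1/h$. Rouché's theorem gives exactly one zero $s_*$, and $|s_*-\hat s|=O(h^2)$.

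The logarithmic derivatives of $s^{4r}\Gamma$ and $\Theta$ are bounded on the disc, and $|\hat s-i\omega|=\rho<h^2$. Therefore
$$s_*=\hat s+O(\rho h^2)-\frac{\epsilon\,\omega^{4r}\,\Gamma(i\omega)}{\Theta(\hat s)}\big(1+O(h^2)\big). \tag{26}$$
Here
$$\Theta(\hat s)=2i\omega\,(2h^2)^N\prod_{\omega'\ne\omega}(\omega'^2-\omega^2),$$
where $\omega'$ runs over the other frequencies $\omega_l^\pm$. This expression does not depend on $\rho$. An odd number of frequencies lie below $\omega_k^+$ and an even number lie below $\omega_k^-$. Hence $\Theta(\hat s)=\mp i|\Theta(\hat s)|$.

Apply (7) with $\xi=\xi_k\pm h$. The last term of (26), including its minus sign, equals
$$\mp i\gamma\,e^{-i(\psi_k\pm h)}\big(1+O(h^2)\big),\qquad \gamma=\frac{2\sqrt2\,\epsilon\,\omega^{4r}\xi e^{-\xi}}{|\Theta(\hat s)|}.$$
Its real part is $-\gamma\big(\sin(h\pm\psi_k)+O(h^2)\big)$. This proves (19). ∎
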